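# Collapsibility Without the CPDAG: A Local Algorithm and Conditional Hardness of Verification and Efficient Estimation in Faithful Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is estimation-collapsible onto a set of target variables if discarding all other variables leaves the fitted distribution of the targets unchanged. This can be verified in linear time from the completed partially directed acyclic graph (CPDAG), but the CPDAG must first be learned. We study the problem when the graph is not given.

For a faithful network on $n$ variables, we find the smallest collapsible set containing the targets with $O(n^{d+3})$ conditional independence tests. Here $d$ is a supplied bound on the in-degrees within that set, and the rest of the graph is arbitrary. For fixed $d\ge2$, $\Omega(n^d)$ tests are necessary.

We then prove worst-case lower bounds for all algorithms on Gaussian networks that may be dense. Unless NP = RP, collapsibility onto one variable cannot be verified in polynomial time, even if every nonzero partial correlation has magnitude at least $1/6$. Under the same complexity assumption, we give a class of strongly faithful networks on which the sample covariance of two targets is asymptotically minimax among polynomial-time estimators, with the exact constant, at a polynomial sample size. Exhaustive search lowers the worst-case mean squared error on this class by a factor of order at least $n^2$. Under the randomized exponential time hypothesis, both tasks need time $n^{\Omega(d)}$.

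## 1 Introduction

Bayesian networks are often built on thousands of variables, while a given analysis concerns only a few. *Estimation-collapsibility* describes when the others can be ignored: fitting the submodel on the targets gives the same answer as fitting the full model and marginalizing [2–4]. When it fails, the discarded variables may carry information about the targets.

Wu, He and Guo [1] characterized this property on the CPDAG and gave a linear-time algorithm, DSCS, to verify it. Their algorithm starts from a complete and correct CPDAG. They identify this as a limitation and ask for local learning strategies that would suffice for the check.

There are two ways one might hope to avoid learning the graph. Verifying a property of a few variables might be much easier than recovering the whole structure. Alternatively, an estimator might extract the information in the other variables without making any graphical decision. This leads to the following question:

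*When the graph is unknown, how much computation does it take to decide whether variables can be discarded, and to benefit from them when they cannot?*

Our contributions are as follows.

- In Section 3, we develop the Local Collapsible Hull (LCH) algorithm. Under faithfulness, it finds the smallest collapsible superset of the targets in time $n^{d+O(1)}$, given a bound $d$ on the in-degrees inside that set. The exponent in its number of tests is optimal up to an additive constant.
- In Section 4.1, we show that verifying collapsibility onto a single variable is NP-hard under randomized reductions. This holds for faithful Gaussian networks whose nonzero partial correlations all have magnitude at least $1/6$. Consequently, learning the CPDAG is also hard under this form of strong faithfulness.
- In Section 4.2, we prove our main result. On an explicit class of Gaussian networks, at a polynomial sample size, the other variables can remove almost all of the estimation error for the covariance of two targets. Yet, unless NP = RP, no polynomial-time estimator lowers the worst-case error by any fixed percentage compared with discarding them.

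The last result bounds the efficiency of every fast estimator, whether or not it learns a graph. It needs only a worst-case complexity assumption.

## 2 Preliminaries and Related Works

### 2.1 Graphical terminology

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $n$ vertices. We write $\mathrm{pa}(v)$ for the parents of $v$, $G_A$ for the subgraph induced by $A$, and $\mathrm{An}(A)$ for $A$ together with its ancestors. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Every vertex counts as its own descendant.

A *v-structure* is a triple $p\to c\leftarrow q$ with $p,q$ nonadjacent. Two DAGs are Markov equivalent exactly when they have the same adjacencies and v-structures. The CPDAG $G^*$ keeps the orientations shared by the whole equivalence class and leaves the other edges undirected.

A *separator* of $x,y$ is a set $S\subseteq V\setminus\{x,y\}$ that d-separates them. It is *minimal* if no proper subset is a separator. A distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

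### 2.2 Gaussian networks and estimation-collapsibility

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $\rho_{uv|S}$ denote a partial correlation. We call $\Sigma$ *$\lambda$-faithful* to $G$ if $\rho_{uv|S}=0$ whenever $S$ separates $u,v$, and $|\rho_{uv|S}|\ge\lambda$ otherwise. This is the strong faithfulness condition used to analyze the PC algorithm [11, 12]. The sample size is $N$, and $\|\cdot\|$ is the operator norm.

The model is *estimation-collapsible* onto $R$ if the $R$-margin of the maximum likelihood estimate (MLE) under $G$ equals the MLE under $G_R$.

**Proposition 1** ([1, Theorems 1–2 and Remark 6], building on [2]). *The following are equivalent:*

1. *the Gaussian model of $G$ is estimation-collapsible onto $R$;*
2. *$R$ is ancestral in some DAG Markov equivalent to $G$;*
3. *$R$ contains the tail of every directed edge of $G^*$ whose head is in $R$, and every chordless undirected path of $G^*$ whose ends are in $R$.*

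The path condition restates the condition of [1] that, within each chain component, every connected component outside $R$ has a complete neighborhood. Indeed, two nonadjacent neighbors of such a component are joined by a chordless path through it. Conversely, a chordless path that leaves $R$ produces two such neighbors.

We call a set satisfying (2) *collapsible*. By (3), collapsible sets are closed under intersection.

**Definition 1.** The *hull* $H(R)$ is the smallest collapsible set containing $R$. The *local degree* of $R$ is the largest in-degree in $G_{H(R)}$.

The local degree depends only on the equivalence class. Equivalent DAGs have equivalent induced subgraphs, and equivalent DAGs have the same largest in-degree [9].

### 2.3 Model of computation

Algorithms may be randomized, and decision algorithms may err with probability $1/3$. Reading a real number to accuracy $2^{-b}$ costs $b$ steps. The Gaussian samples in our reductions can be simulated to the accuracy read, with polynomial overhead and negligible total variation error. We suppress this error.

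*Unique-3SAT* asks whether a 3-CNF formula is satisfiable, given that it has at most one satisfying assignment. The *randomized exponential time hypothesis* (rETH) states that, for some $\epsilon>0$, 3SAT on $\nu$ variables has no randomized $O(2^{\epsilon\nu})$-time algorithm.

**Proposition 2.** *A polynomial-time algorithm for Unique-3SAT implies NP = RP [19]. Under rETH, there is $\gamma>0$ such that Unique-3SAT with $\mu$ clauses has no $O(2^{\gamma\mu})$-time algorithm.*

The second statement combines the isolation theorem of [20] with the sparsification lemma of [21]. Sparsification writes a formula as a disjunction of sparse formulas on the same variables, so it preserves the uniqueness promise.

### 2.4 Existing results

**Known graphs.** Minimal collapsible sets go back to Madigan and Mosurski [5]. Heng, Sun and Guo [6] and Deng et al. [7] construct convex hulls for reducing a given DAG or CPDAG. Lemma 1 below is closely related to their convexity conditions.

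**Independence tests.** Franquesa Monés, Zhang and Uhler [13] learn a CPDAG with $n^{O(s)}$ tests, where $s$ is the size of its largest undirected clique, and prove a $2^{\Omega(s)}$ lower bound. We take the idea of hiding one missing edge in a clique from this line of work [13, 14]. Polynomially many tests suffice to find a coarse causal order [15], and SNAP [16] prunes definite non-ancestors of the targets. LCH uses the ancestral inferences of Claassen and Heskes [17], but its exponent depends only on the hull, which can be much smaller than the set of possible ancestors. Lower bounds on tests do not constrain algorithms that use the numerical values of the data.

**Computational hardness.** Chickering, Heckerman and Meek [10] proved that large-sample structure learning is NP-hard. Their distributions need not be faithful to any DAG on the observed variables. Gaps between polynomial-time and unrestricted inference are known for sparse principal components under the planted clique hypothesis [24], and for sparse regression under a worst-case hypothesis [25]. Those results compare rates, whereas Theorem 4 identifies the exact constant. We know of no earlier result giving the conclusions of Theorems 3 or 4.

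## 3 Local Verification of Estimation-Collapsibility

The proofs for this section are in Appendix A.

### 3.1 A criterion in terms of separators

The following criterion does not refer to the orientations in the CPDAG.

**Lemma 1.** *A set $H$ is collapsible if both of the following hold:*

- *(a) any two nonadjacent vertices of $H$ have a separator contained in $H$;*
- *(b) every v-structure $p\to c\leftarrow q$ of $G$ with $c\in\mathrm{An}(H)$ has $p,q\in H$.*

### 3.2 LCH: finding the hull from low-order tests

Call a separator *small* if it has at most $d$ elements. Write $u\nrightarrow x$ if there are a vertex $y$ and a small separator $S$ of $x,y$ such that $u\notin S\cup\{x,y\}$ and $S\cup\{u\}$ does not separate $x,y$. This relation certifies that $u$ is not an ancestor of $x$.

**Algorithm 1: LCH**

*Input:* targets $R$, a bound $d$, and access to conditional independence tests.

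1. Run all tests whose conditioning set has size at most $d+1$. Set $H\leftarrow R$.
2. Apply the following rules, over all $h\in H$ and $x\ne h$, until $H$ stops growing.
   - **Rule A.** If $S$ is a minimal small separator of $x,h$, add each $u\in S$ for which $x\in H$ or $u\nrightarrow x$.
   - **Rule B.** If $x,h$ have no small separator and $h\nrightarrow x$, add $x$.
3. Return $H$. Declare $R$ collapsible if $H=R$.

**Example 1.** Take $p\to c\leftarrow q$ and $c\to y$, and attach an arbitrarily large complete DAG of children to $y$. Let $R=\{y\}$ and $d=2$. The variables $p,q$ are independent and become dependent given $c$, so $c\nrightarrow p$ and $c\nrightarrow q$. Since $\{c\}$ minimally separates $p,y$, Rule A adds $c$. Rule B then adds $p$ and $q$. The dense part is never added.

**Theorem 1.** *Suppose the distribution is faithful to $G$ and the local degree of $R$ is at most $d$.*

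1. *LCH returns $H(R)$ using $O(n^{d+3})$ tests and time $n^{d+O(1)}$.*
2. *Suppose also that the distribution is Gaussian and $\lambda$-faithful, and implement the tests by thresholding sample partial correlations at $\lambda/2$. There is an absolute constant $C$ such that*
$$N\ge C\lambda^{-2}\bigl((d+3)\log n+\log(1/\delta)\bigr)$$
*samples determine $H(R)$ and the equivalence class of $G_{H(R)}$ with probability at least $1-\delta$. On that event, fitting this submodel reproduces the $R$-margin of the full-model MLE whenever the latter exists.*

### 3.3 The number of tests required

For distinct $a,b$ and $S\subseteq V\setminus\{a,b\}$, order the vertices as $S$, then $a,b$, then the rest. Let $D(a,b,S)$ be the complete DAG in this order with the edge $a\to b$ deleted.

**Lemma 2.** *The only d-separation of $D(a,b,S)$ is that of $a,b$ by $S$. The hull of $\{a,b\}$ is $S\cup\{a,b\}$, with local degree $|S|$. For $y\notin S\cup\{a,b\}$, the hull of $\{y\}$ is $S\cup\{a,b,y\}$, with local degree $|S|+2$.*

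In a complete DAG, by contrast, every set is collapsible.

**Theorem 2.** *Let $2\le d\le n-1$. Suppose an algorithm uses only conditional independence tests and decides whether $\{y\}$ is collapsible in every faithful network where $\{y\}$ has local degree at most $d$. On the complete DAG, its expected number of tests is at least*
$$\frac13\binom{n-1}{d}\binom d2 .$$

**Remark 1.** Taking $d$ near $n/2$ shows that exponentially many tests are needed if no bound on the local degree is supplied. This happens even on an input whose hull is the single vertex $y$.

## 4 Computational Barriers for Arbitrary Algorithms

### 4.1 Verification under strong faithfulness

An algorithm that sees the covariance matrix knows much more than the answers to independence tests. We show that this does not remove the difficulty, under either of two promises:

- **(I)** $\|\Sigma-I\|\le n^{-2}$, and $\Sigma$ is $n^{-13}$-faithful to some DAG.
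- **(II)** $\Sigma$ is $\tfrac16$-faithful to some DAG.

**Theorem 3.** *Consider deciding whether a given singleton $\{y\}$ is collapsible, with access to $\Sigma$ and to samples. The following hold under each of (I) and (II).*

1. *There is no polynomial-time algorithm unless NP = RP.*
2. *Under rETH, there are constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, there is no $O(n^{cd})$-time algorithm, even if the local degree of $\{y\}$ is promised to be at most $d$.*

Under (II), Theorem 1 solves the problem with only $O(d\log n)$ samples. The obstacle is therefore computational, and under rETH the optimal running time is $n^{\Theta(d)}$.

**Remark 2.** Hardness cannot hold with both a constant $\lambda$ and a constant condition number $\kappa$. The precision matrix, scaled to unit diagonal, has norm at most $\kappa$. Each neighbor of a vertex contributes an entry of magnitude at least $\lambda$ to its row. All degrees are then at most $\kappa^2/\lambda^2$, and LCH runs in polynomial time.

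**Corollary 1.** *Under either (I) or (II), the CPDAG cannot be learned in polynomial time unless NP = RP. For rational covariance matrices promised to be faithful to a DAG, verifying collapsibility onto one variable and learning the entire CPDAG are both equivalent to Unique-3SAT under deterministic polynomial-time Turing reductions.*

The proofs are in Appendix B.

### 4.2 Efficient estimation of a margin

We now drop the requirement of making any graphical decision and ask only for an estimate of $\Sigma_{ab}$.

Let $\mathcal C(n,d)$ consist of all $\Sigma$ with $\|\Sigma-I\|\le n^{-2}$ that are $n^{-13}$-faithful to $D(a,b,S)$ for some $S$ with $|S|\le d$. The estimator knows $a,b$ and this class, but not $S$. It receives $N=n^{60}$ independent samples. Its normalized worst-case risk is
$$\mathcal R_{n,d}(\hat\sigma)=\sup_{\Sigma\in\mathcal C(n,d)}N\,\mathbb E_\Sigma(\hat\sigma-\Sigma_{ab})^2 .$$

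**Theorem 4.** *Let $d\ge2$ and $0<\varepsilon<1$.*

1. *The sample covariance of $X_a,X_b$, which discards all other variables, has $\mathcal R_{n,d}=1+O(n^{-2})$.*
2. *An estimator running in time $n^{d+O(1)}$ has $\mathcal R_{n,d}=O(n^{-2})$, uniformly in $d$.*
3. *Unless NP = RP, no polynomial-time estimator has $\mathcal R_{n,n}\le1-\varepsilon$ for all large $n$.*
4. *Under rETH, there are constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, no estimator running in time $O(n^{cd})$ has $\mathcal R_{n,d}\le1-\varepsilon$ for all large $n$.*

In part 4, the full-model estimate depends on at most $d+2$ variables. Even a one percent improvement over the sample covariance still requires time $n^{\Omega(d)}$.

**Remark 3.** The proof, in Appendix C, builds data in which $\Sigma_{ab}$ is determined by the solution of a formula. Several candidate partial solutions give several candidate values of $\Sigma_{ab}$. A good estimator has small risk at the true candidate, while the van Trees inequality prevents it from having small risk at all of them. Simulating its risk therefore exposes a false candidate, and repeating this solves the formula. The pruning of candidates comes from work on membership-comparable sets [26].

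**Remark 4.** We have not optimized the exponents $13$ and $60$. The proof also applies when $N$ is any larger fixed power of $n$.

## 5 Conclusion

Under faithfulness, collapsibility can be verified without the full CPDAG, in a time whose exponent is governed by the in-degrees inside the hull. For Gaussian networks and under rETH, that exponent is optimal up to a constant factor among all algorithms. On the class of Theorem 4, an exponent of the same order is needed to gain any fixed fraction of efficiency from the non-target variables.

A limitation is that the lower bounds are worst-case statements and use nearly complete DAGs. They do not rule out fast methods for networks that are sparse everywhere. The computational lower bounds are proved only for Gaussian models, and we have not evaluated LCH numerically. Extending Theorem 4 to contingency tables, or to sample sizes close to $n$, are natural next steps.

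## A Proofs for Local Verification

We use four standard facts.

- **(F1)** A minimal separator of $x,y$ lies in $\mathrm{An}(\{x,y\})$ [18].
- **(F2)** If $S$ separates $x,y$ and $S\cup\{u\}$ does not, then $u\notin\mathrm{An}(\{x,y\}\cup S)$ [17].
- **(F3)** If $x$ is neither a parent nor a descendant of $h$, then $\mathrm{pa}(h)$ separates $x,h$.
- **(F4)** Every directed edge $u\to v$ of $G^*$ occurs in one of the following configurations of $G^*$ [8, Theorem 4.1]:
  - (i) $u\to v\leftarrow z$, with $u,z$ nonadjacent;
  - (ii) $u\to z\to v$;
  - (iii) $u-z_1\to v$ and $u-z_2\to v$, with $z_1,z_2$ nonadjacent;
  - (iv) $z\to u\to v$, with $z,v$ nonadjacent.

**Proof of Lemma 1.** We verify Proposition 1(3). Suppose a chordless undirected path with ends in $H$ leaves $H$. It then has a subpath with nonadjacent ends in $H$ and all interior vertices outside $H$. This subpath has no collider in $G$, since a collider would be a v-structure. No subset of $H$ blocks it, contradicting (a).

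We next show that every directed edge $u\to v$ of $G^*$ with $v\in\mathrm{An}(H)$ has $u\in H$. Use induction on $v$ in a topological order of $G$, and apply (F4).

In case (i), the claim is (b). In case (ii), apply the induction hypothesis to $u\to z$. In case (iii), (b) gives $z_1,z_2\in H$. The vertex $u$ is a non-collider on the path $z_1,u,z_2$, so it lies in every separator of $z_1,z_2$. Then (a) gives $u\in H$.

In case (iv), the induction hypothesis gives $z\in H$. Suppose $u\notin H$. Take a directed path $v=v_0\to\dots\to v_j$ in $G$ whose only vertex in $H$ is $v_j$. No subset of $H$ blocks $z\to u\to v_0\to\dots\to v_j$, so $z$ and $v_j$ are adjacent by (a). Let $i$ be the least index for which $z$ and $v_i$ are adjacent. Then $i\ge1$, and acyclicity makes $z\to v_i\leftarrow v_{i-1}$ a v-structure. Since $v_{i-1}\notin H$, this contradicts (b). ∎

**Proof of Theorem 1.** Replace $G$ by an equivalent DAG in which $H(R)$ is ancestral. Each vertex of $H(R)$ now has at most $d$ parents. By (F3), any two nonadjacent vertices of $H(R)$ have a small separator, and hence a minimal small separator.

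*The algorithm keeps $H\subseteq H(R)$.* A vertex $u$ added by Rule A lies in $\mathrm{An}(\{x,h\})$ by (F1). If $x\in H$, this set is contained in $H(R)$. If $u\nrightarrow x$, then (F2) gives $u\in\mathrm{An}(\{h\})\subseteq H(R)$. A vertex $x$ added by Rule B is not a descendant of $h$, by (F2). Since $x,h$ have no small separator, (F3) gives $x\in\mathrm{pa}(h)\subseteq H(R)$.

*The output is collapsible.* Rule A with $x\in H$ gives condition (a) of Lemma 1. For (b), let $p\to c\leftarrow q$ be a v-structure with $c\in\mathrm{An}(H)$. Then $p,q\in H(R)$, so they have a small separator $S$. Conditioning on a descendant of $c$ opens the path $p\to c\leftarrow q$. Hence every descendant $u$ of $c$ lies outside $S$ and satisfies $u\nrightarrow p$.

Take a directed path from $c$ to $H$, and stop it at its first vertex $h\in H$. Suppose $p,h$ are nonadjacent. A minimal small separator of $p,h$ then contains an interior vertex $u$ of $p\to c\to\dots\to h$. Rule A would have added $u$, contrary to the choice of $h$. So $p,h$ are adjacent, and Rule B gives $p\in H$. Symmetrically, $q\in H$.

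The output is thus a collapsible set between $R$ and $H(R)$, so it equals $H(R)$. Step 1 uses $O(n^{d+3})$ tests, and Step 2 makes at most $n$ passes over their results.

For part 2, a sample partial correlation given $S$ is distributed as the sample correlation of $N-|S|$ independent centered Gaussian pairs with correlation $\rho_{uv|S}$. Bernstein's inequality for the three sample second moments gives
$$\Pr\bigl(|\hat\rho_{uv|S}-\rho_{uv|S}|\ge\lambda/2\bigr)\le6\exp\bigl(-c_1(N-|S|)\lambda^2\bigr)$$
for an absolute $c_1>0$. By a union bound, all tests are correct with probability at least $1-\delta$.

On that event, two vertices of $H(R)$ are adjacent exactly when they have no small separator. An unshielded triple in $H(R)$ is a v-structure exactly when a small separator of its ends omits its middle vertex. This determines the equivalence class of $G_{H(R)}$. The claim about the MLE follows from Proposition 1. ∎

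**Proof of Lemma 2.** Only $a,b$ are nonadjacent. A separator must contain their common parents $S$ and omit their common children, which are all remaining vertices. The set $S$ is a separator by (F3).

In every equivalent DAG, $a\to y\leftarrow b$ is present, and each $s\in S$ is a parent of $a$ or of $b$. The hulls therefore contain the stated sets. Conversely, reordering the common children so that $y$ comes first gives an equivalent DAG in which both stated sets are ancestral. The in-degrees can be read from that DAG. ∎

**Proof of Theorem 2.** There are $\binom{n-1}{d}\binom d2$ choices of $(\{a,b\},S)$ that avoid $y$ and have $|S|=d-2$. In each $D(a,b,S)$, the set $\{y\}$ is not collapsible and has local degree $d$. The answers for this DAG differ from those for the complete DAG on exactly one test. The acceptance probabilities on the two DAGs differ by at least $1/3$, so that test is made on the complete DAG with probability at least $1/3$. Sum over the choices. ∎

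## B Hardness of Verification

### B.1 Encoding a formula

We use the standard device of enumerating partial assignments in blocks, as in [22]. Let $\varphi$ be a Unique-3SAT instance with $\mu$ clauses, in which every variable occurs. Divide its clauses evenly into $k\ge2$ *blocks*.

An *item* of a block is an assignment to the variables of that block that satisfies its clauses. Two items *conflict* if they give different values to some variable. In particular, distinct items of one block conflict. A *solution* is a conflict-free set of $k$ items. Solutions correspond bijectively to satisfying assignments, so there is at most one.

There are at most $k\,8^{\lceil\mu/k\rceil}$ items. We also add *dummy* items, which conflict with every other item. We add enough of them that the number of items exceeds $\mu$ and any constant required below. One dummy is called $y$.

### B.2 A well-conditioned covariance matrix

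Let $V$ consist of the items and two further vertices $a,b$. Put $\eta=n^{-4}$ and $\Sigma=I+\eta E$, where
$$E_{uv}=\begin{cases}2&\text{if }u,v\text{ are conflicting items},\\ \eta k/(1+\eta k)&\text{if }\{u,v\}=\{a,b\},\\ 1&\text{otherwise, including }u=v.\end{cases}\tag{1}$$
Then $\|\Sigma-I\|\le2n\eta=2n^{-3}$.

**Lemma B.1.** *For large $n$, $\rho_{ab|S}=0$ if $S$ is a solution. Every other partial correlation has magnitude at least $n^{-12}/2$.*

*Proof.* If $\{u,v\}\ne\{a,b\}$, then
$$\mathrm{Cov}(X_u,X_v\mid X_S)=\eta E_{uv}-\eta^2E_{uS}\Sigma_{SS}^{-1}E_{Sv}\ge\eta-8n\eta^2\ge\eta/2 .$$

For the pair $a,b$, let $S$ contain $s$ items and $e$ conflicting pairs. Then
$$\mathrm{Cov}(X_a,X_b\mid X_S)=\eta^2\Bigl(\frac{k}{1+\eta k}-\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1\Bigr).\tag{2}$$
Since $\eta^2n^3=\eta/n$, the Neumann series gives
$$\mathbf 1^\top\Sigma_{SS}^{-1}\mathbf 1=s-\eta(s^2+2e)+O(\eta/n),\qquad \frac{k}{1+\eta k}=k-\eta k^2+O(\eta/n).$$

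If $s\ne k$, the bracket in (2) has magnitude at least $1/2$. If $s=k$ and $e\ge1$, it is at least $\eta$. If $S$ is a solution, then $\Sigma_{SS}=I+\eta\mathbf 1\mathbf 1^\top$, so
$$\Sigma_{SS}^{-1}\mathbf 1=\mathbf 1/(1+\eta k)\tag{3}$$
and (2) vanishes exactly. Finally, all conditional variances are at most $2$. ∎

### B.3 A covariance matrix with large partial correlations

**Subset sums.** We first give each item an integer weight $m_i$, written in a base larger than the number of items. There are two kinds of digits.

- Each block has one digit. It is $1$ for items of that block and $0$ for all others.
- For each variable $x$, list the blocks containing $x$. Each consecutive pair $B,B'$ in this list has one digit. It equals the value of $x$ for items of $B$, one minus that value for items of $B'$, and $0$ otherwise.

Let $T$ have all digits equal to $1$. Give the dummies the weights $T+1,T+2,\dots$ instead. No carries occur among the other items, so a set of items has total weight $T$ exactly when it is a solution.

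Items of equal weight lie in the same block and could be exchanged in a solution. By uniqueness, none of them is in a solution, so we replace them by dummies. The weights are now distinct positive integers with polynomially many bits.

**The variables.** Let $f(z)=\sum_{j\ge0}\xi_jz^j$, where the $\xi_j$ are independent real standard normals. Put $w(t)=1/t-t$, and let $L$ be a large absolute constant. For each item $i$, define $t_i\in(0,1/L)$ by $w(t_i)=Lm_i$. Set
$$t_a=\tfrac12,\qquad t_b=-\tfrac12,\qquad\theta_*=\tfrac{\sqrt{21}}2 .$$
Let $V$ consist of the items and three vertices $a,b,o$, with
$$X_u=f(t_u)\quad(u\ne o),\qquad X_o=f'(0)+(LT+\theta_*)f(0).$$

The variable $f(t)$ has coefficient vector $\mathbf k_t=(1,t,t^2,\dots)$, and $\langle\mathbf k_s,\mathbf k_t\rangle=1/(1-st)$. The points $t_u$ are distinct and nonzero, while $X_o$ involves only $\xi_0,\xi_1$. A Vandermonde determinant in the remaining coordinates shows that $\Sigma$ is nonsingular. Its entries can be computed to any accuracy in polynomial time, and samples can be generated by truncating the series.

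**Lemma B.2.** *For a sufficiently large absolute constant $L$, $\rho_{ab|S\cup\{o\}}=0$ if $S$ is a solution. Every other partial correlation has magnitude at least $1/6$.*

*Proof.* Fix $S\subseteq V\setminus\{o\}$, and let
$$B_S(z)=\prod_{s\in S}\frac{z-t_s}{1-t_sz}.$$
On the Hardy space of power series with square-summable coefficients, multiplication by $B_S$ is an isometry onto the functions vanishing at all $t_s$, $s\in S$. Hence the residual of $f$ after regression on $X_S$ is distributed as $B_Sg$, where $g$ is a copy of $f$. This conditioning identity is familiar from [23].

Since $B_S'(0)/B_S(0)=-\sum_{s\in S}w(t_s)$, the residuals have the following coefficient vectors, up to nonzero scalar factors:
$$X_u:\ \mathbf k_{t_u}\quad(u\notin S\cup\{o\}),\qquad X_o:\ (\theta_S,1,0,\dots),$$
where
$$\theta_S=LT+\theta_*-\sum_{s\in S}w(t_s).$$
Absolute partial correlations are absolute cosines between residuals.

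Call $S$ *tight* if its items have total weight $T$. We have $w(t_a)=3/2$ and $w(t_b)=-3/2$. If $S$ is not tight, then $|\theta_S|\ge L-4$. If $S$ is tight, then
$$\theta_S\in\{\theta_*-\tfrac32,\ \theta_*,\ \theta_*+\tfrac32\},$$
so $\theta_S>0.79$, and the first value requires $a\in S$.

Below, $o(1)$ tends to zero as $L\to\infty$, uniformly over the instance, the pair and $S$. We show that every partial correlation other than the stated one has magnitude at least $0.19-o(1)$.

*Case 1: $u,v\ne o$, given $S$.* The cosine is
$$\frac{\sqrt{(1-t_u^2)(1-t_v^2)}}{1-t_ut_v}\ge\frac35 .$$

*Case 2: $o$ and $u$, given $S$.* The absolute cosine is $F(\theta_S,t_u)$, where
$$F(\theta,t)=\frac{|\theta+t|\sqrt{1-t^2}}{\sqrt{1+\theta^2}}.$$
If $S$ is not tight, this is at least $\sqrt3/2-o(1)$. The function $(\theta-\frac12)/\sqrt{1+\theta^2}$ increases for $\theta>0$. Therefore
$$F(\theta,t)>0.19\qquad\text{for }\theta\ge0.79,\ |t|\le\tfrac12,\tag{4}$$
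which covers tight $S$.

*Case 3: $u,v\ne o$, given $S\cup\{o\}$.* Project $\mathbf k_{t_u}$ onto the orthogonal complement of $(\theta_S,1,0,\dots)$. Use the orthonormal basis consisting of $(1,-\theta_S,0,\dots)/\sqrt{1+\theta_S^2}$ and the remaining coordinate vectors. The projection is $t_u^2\,\mathbf r_u$, where
$$\mathbf r_u=(x_u;\mathbf k_{t_u}),\qquad x_u=\frac{1-\theta_St_u}{t_u^2\sqrt{1+\theta_S^2}}.$$

For an item $u$, put $\theta'=\theta_{S\cup\{u\}}=\theta_S-w(t_u)$. Then
$$x_u=\frac{t_u-\theta'}{t_u\sqrt{1+(\theta'+w(t_u))^2}}.$$
The denominator is at most $1+(1+|\theta'|)/L$. It equals $1+o(1)$ when $\theta'$ is bounded. This gives two possibilities.

- If $S\cup\{u\}$ is not tight, then $|x_u|\to\infty$ uniformly. We call $u$ *ordinary*.
- If $S\cup\{u\}$ is tight, then $\mathbf r_u=(-\theta';1,0,\dots)+o(1)$ and $\theta_S\ge L$. We call $u$ *special*.

At most one item is special, because the weights are distinct.

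For $v\in\{a,b\}$ we have $\|\mathbf k_{t_v}\|^2=4/3$. If $S$ is not tight, then
$$x_v=-\operatorname{sgn}(\theta_S)/t_v+o(1).\tag{5}$$
If $S$ is tight, then $x_b=(4+2\theta_S)/\sqrt{1+\theta_S^2}\ge2$. For $v=a$ and tight $S$, we have $a\notin S$ and hence $\theta_S\ge\theta_*$. Thus
$$|x_a|=\frac{2\theta_S-4}{\sqrt{1+\theta_S^2}}\ge\frac{\sqrt{21}-4}{5/2}>0.23 .$$

Three kinds of pairs remain.

*(i) One member $u$ is an ordinary item.* The absolute cosine is $|x_v|/\|\mathbf r_v\|+o(1)$. It is $1-o(1)$ if $v$ is ordinary, and at least $0.6-o(1)$ if $v$ is special. If $v\in\{a,b\}$, it is at least $0.23/\sqrt{0.23^2+4/3}-o(1)$, and this constant exceeds $0.19$.

*(ii) The item $u$ is special and $v\in\{a,b\}$.* By (5), $x_v=-1/t_v+o(1)$. Hence
$$\langle\mathbf r_u,\mathbf r_v\rangle=\frac{\theta'}{t_v}+1+o(1),\qquad\|\mathbf r_v\|^2=\frac1{t_v^2(1-t_v^2)}+o(1).$$
The absolute cosine is $F(\theta',t_v)+o(1)$, and (4) applies.

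*(iii) The pair is $a,b$.* The inner product is $x_ax_b+4/5$. If $S$ is not tight, then $x_ax_b=-4+o(1)$ and both squared norms are $16/3+o(1)$. The absolute cosine is $3/5+o(1)$. If $S$ is tight, then it is a solution and $\theta_S=\theta_*$. In that case
$$x_ax_b=\frac{16-4\theta_*^2}{1+\theta_*^2}=-\frac45,$$
so the partial correlation is exactly zero.

Choose $L$ large enough that all error terms are below $0.19-1/6$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Use Lemma B.1 for promise (I) and Lemma B.2 for promise (II). For Gaussian laws and for d-separation, statements about sets are determined by statements about pairs.

If $\varphi$ is unsatisfiable, no partial correlation vanishes. The law is faithful to a complete DAG, and $\{y\}$ is collapsible with local degree zero. If there is a solution $S$, the law is faithful to $D(a,b,S)$ or $D(a,b,S\cup\{o\})$, respectively. Since $y\notin S$, Lemma 2 shows that $\{y\}$ is not collapsible and has local degree at most $k+3$. The relevant promise holds in both cases.

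For part 1, take $k=\mu$. Then $n=O(\mu)$, and Proposition 2 applies.

For part 2, take $k=d-3$. For fixed $d$ we have $n=O(2^{3\mu/(d-3)})$. Simulating an $O(n^{cd})$-time algorithm on this input takes time $O(n^{C(cd+1)})$ for an absolute $C$. This is $O(2^{\gamma\mu})$ once $c$ is small enough and $d$ is large enough, contradicting Proposition 2. ∎

**Proof of Corollary 1.** Verification reduces to learning, by DSCS [1]. With Theorem 3, this gives the first claim. Construction (1) is rational, so it reduces Unique-3SAT to verification.

It remains to reduce learning to Unique-3SAT. Let $\Sigma$ be faithful to $G$, and suppose it is Markov with respect to a DAG $G'$. Every separator in $G'$ is then a separator in $G$, so $G'$ has all the adjacencies of $G$. If the two DAGs have equally many edges, their adjacencies agree. Their v-structures then agree too, because each is determined by any separator of its ends.

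For $e=0,1,\dots$, ask whether some CPDAG with $e$ edges has $\Sigma$ in its model. A proposed CPDAG can be checked in polynomial time: construct a DAG extension [28], recompute its CPDAG [9], and test the local Markov property in exact arithmetic. Encoding this check as a formula preserves the number of solutions. Up to and including the first affirmative answer, there is at most one solution. Fixing its bits one at a time recovers $G^*$. ∎

## C Proof of Theorem 4

We use the following stability fact. If $\|\Sigma-I\|\le1/2$ and $\|\Sigma'-\Sigma\|=\Delta\le1/4$, then corresponding partial correlations differ by $O(\Delta)$, with an absolute constant. Indeed,
$$(1-2\Delta)\Sigma\preceq\Sigma'\preceq(1+2\Delta)\Sigma,$$
and these inequalities pass to every $2\times2$ conditional covariance matrix.

**Part 1.** The normalized risk of the sample covariance is $\Sigma_{aa}\Sigma_{bb}+\Sigma_{ab}^2=1+O(n^{-2})$. The class is nonempty for large $n$ by Lemma B.1.

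**Part 2.** Let $\hat\Sigma$ be the sample covariance matrix. Choose $\hat S$ to minimize $|\hat\rho_{ab|S}|$ over $|S|\le d$. Output $\hat\Sigma_{a\hat S}\hat\Sigma_{\hat S\hat S}^{-1}\hat\Sigma_{\hat Sb}$, clipped to $[-1,1]$.

Put $\Delta=\|\hat\Sigma-\Sigma\|$. Bounding $\Delta$ by the Frobenius norm gives
$$\mathbb E\Delta^2=O(n^2/N),\qquad\mathbb E\Delta^4=O(n^4/N^2).$$
By stability, there is an absolute $c_2>0$ such that $\hat S$ is the true separator $S$ whenever $\Delta\le c_2n^{-13}$.

We have $\Sigma_{ab}=\Sigma_{aS}\Sigma_{SS}^{-1}\Sigma_{Sb}$. On the event above, the blocks $\Sigma_{aS}$, $\Sigma_{Sb}$ and their estimates all have norm $O(n^{-2})$, so the error is $O(n^{-2}\Delta)$. The complementary event has probability $O(n^{56}/N^2)$ by Markov's inequality. The normalized risk is therefore
$$O(n^{-2})+O(n^{56}/N)=O(n^{-2}).$$

**Parts 3 and 4.** Suppose an estimator $\hat\sigma$ has normalized risk at most $1-\varepsilon$ for all large $n$. We use it to solve Unique-3SAT.

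Choose an integer $A$ with $(1+\pi^2/A^2)^{-1}>1-\varepsilon/4$. Choose rational points $t_1,\dots,t_q\in[-A,A]$ such that every point of this interval is within $\varepsilon/(16A+16A^2)$ of one of them. The numbers $A$ and $q\ge2$ depend only on $\varepsilon$.

*Step 1: encoding candidate prefixes.* Let $\varphi$ be a Unique-3SAT instance. Let $z_1,\dots,z_q$ be distinct assignments to the same initial segment of its variables. Add one block to the encoding of Section B.1, with items $z_1,\dots,z_q$, and let $k$ count this block as well. There is a solution exactly when the satisfying assignment extends some $z_j$. In that case the solution is unique and contains $z_j$.

Start from the matrix $\Sigma$ defined by (1), and put $\sigma_0=\eta^2k/(1+\eta k)$. For $t\in[-A,A]$, define $\Sigma^t$ by changing the following entries and their transposes:
$$\Sigma^t_{z_jb}=\eta+\frac{(1+\eta k)\,t_j}{\eta\sqrt N}\quad(1\le j\le q),\qquad\Sigma^t_{ab}=\sigma_0+\frac t{\sqrt N}.$$
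Then $\|\Sigma^t-\Sigma\|=O(n^{-26})$, so $\|\Sigma^t-I\|\le n^{-2}$ for large $n$. We can sample from every $\Sigma^t$ without knowing the solution.

Suppose the solution $S$ exists and contains $z_{j_*}$. By (3),
$$\Sigma^t_{aS}(\Sigma^t_{SS})^{-1}\Sigma^t_{Sb}=\frac{\eta}{1+\eta k}\Bigl(\eta k+\frac{(1+\eta k)\,t_{j_*}}{\eta\sqrt N}\Bigr)=\sigma_0+\frac{t_{j_*}}{\sqrt N}.$$
Thus $\rho_{ab|S}=0$ when $t=t_{j_*}$. By Lemma B.1 and stability, every other partial correlation has magnitude at least $n^{-13}$. Hence
$$\Sigma^{t_{j_*}}\in\mathcal C(n,k).\tag{6}$$

*Step 2: some candidate has large risk.* Let $\hat t$ be $\sqrt N(\hat\sigma-\sigma_0)$ clipped to $[-A,A]$, and define
$$r(t)=\mathbb E_{\Sigma^t}(\hat t-t)^2 .$$
The Fisher information about $t$ in the $N$ samples is $K_{aa}K_{bb}+K_{ab}^2$, where $K=(\Sigma^t)^{-1}$. It equals $1+O(n^{-2})$, uniformly in $t$.

The van Trees inequality [27] bounds the Bayes risk of any estimator from below by the reciprocal of the sum of the average Fisher information and the information of the prior. It applies to randomized estimators, by regarding the random seed as part of the data. The prior density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$ has information $\pi^2/A^2$. For large $n$, therefore,
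$$\max_{|t|\le A}r(t)\ge\frac1{1+O(n^{-2})+\pi^2/A^2}\ge1-\frac\varepsilon4 .$$

The information bound also shows that the sample distributions at $t$ and $t'$ have total variation distance at most $|t-t'|$. Since the loss is at most $4A^2$,
$$|r(t)-r(t')|\le(4A+4A^2)\,|t-t'| .$$
By the choice of grid,
$$\max_jr(t_j)\ge1-\varepsilon/2.\tag{7}$$

*Step 3: deleting a false candidate.* Estimate each $r(t_j)$ to within $\varepsilon/5$ by running the estimator on simulated samples. The loss is bounded by a constant, so $O(\log(1/\delta))$ runs make all $q$ estimates accurate with probability at least $1-\delta$. Delete a prefix whose estimated risk is largest.

If $z_{j_*}$ is a prefix of the satisfying assignment, then (6) gives $r(t_{j_*})\le1-\varepsilon$, because clipping cannot increase the error. Its estimated risk is at most $1-0.8\varepsilon$. By (7), the largest estimated risk is at least $1-0.7\varepsilon$. The true prefix is therefore not deleted.

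*Step 4: solving the formula.* Begin with the list containing only the empty prefix. Extend each listed prefix by both values of the next variable. While the list has at least $q$ entries, apply Steps 1–3 to any $q$ of them. Repeat until all variables are assigned, and then check the remaining assignments against $\varphi$.

There are $O(q\mu)$ deletions. With $\delta$ a small multiple of $1/(q\mu)$, the satisfying assignment, if it exists, survives with probability at least $2/3$. An unsatisfiable formula is never accepted.

For part 3, use one block per clause. Then $n=O(\mu)$ and $k\le n$, so the procedure runs in polynomial time. Proposition 2 gives NP = RP.

For part 4, use $d-1$ clause blocks, so that $k=d$ and $n=O(2^{3\mu/(d-1)})$. The procedure takes time $O(n^{C(cd+1)})$ for an absolute $C$. For small enough $c$ and large enough $d$, this is $O(2^{\gamma\mu})$, contradicting Proposition 2. ∎
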